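# The Exact Erasure Threshold for Randomized Byzantine-Resilient State Estimation over Private Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network must estimate the state of an LTI system while some nodes are Byzantine and the links drop packets independently. We determine exactly which drop probabilities permit mean-square stability when the nodes may randomize, share no keys in advance, and the adversary cannot read packets exchanged between regular nodes. The result covers every system matrix, sensing pattern, directed graph and family of corruptible sets. For a noiseless plant, the condition is $|\lambda|^2<e^{\Gamma_\lambda}$ for each eigenvalue with $|\lambda|\ge1$, where $\Gamma_\lambda$ is an explicit minimax of two cut functions. The same condition gives bounded mean-square error under sub-Gaussian noise. Deterministic observers cannot reach this threshold in general. For example, let $\kappa\ge 2f+1$ sensors of a scalar plant and one node without measurements form a clique with drop probability $p$ and at most $f$ adversaries. Deterministic observers then need $\lambda^2p^{\kappa-2f}<1$, whereas the true condition is $\lambda^2p^{\min\{\kappa-f,\,2(\kappa-2f)\}}<1$. Our observer establishes a limit and is not lightweight: it uses the network model, and its packets grow polynomially with time.

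## I. Introduction

Suppose that a group of sensors tracks an unstable process over unreliable links. While a node is cut off from the measurements, its error grows geometrically. Mean-square stability therefore depends on the probability of long outages. If some sensors lie, a node can suffer an outage even though packets keep arriving, because it cannot tell which of two conflicting reports is true.

Mitra and Sundaram [1] formulated this problem for analog erasure channels. They gave a sufficient condition for a local filtering rule on strongly robust graphs, and asked whether memory would allow higher erasure probabilities. Behind that question lies a more basic one: how much packet loss can the best possible observer tolerate? We answer it for an adversary that knows the plant, the algorithm and every erasure, but does not overhear links between regular nodes. The answer depends on the links *leaving* a group of uninformed nodes as well as on those entering it. An outgoing link can carry a secret, which later identifies the true report.

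**Related Work:** Without adversaries, critical erasure probabilities are known for a single link [6] and, in terms of cuts, for networks [7]. Centralized estimation with corrupted sensors is treated in [8], [9]. For Byzantine networks, [2] gives separate necessary and sufficient conditions for deterministic observers on fixed graphs. The papers [1], [3], [4] give sufficient conditions under communication losses; see also the survey [5]. We know of no earlier published exact threshold in the presence of both erasures and Byzantine nodes.

The work closest to ours in technique concerns reliable message transmission over private links [10]. On fixed undirected graphs, allowing a small error probability does not lower the connectivity requirement $2f+1$ [11]. On directed graphs, feedback paths can lower it [12], and the feasible networks are characterized in [13]–[15]. From that literature we take the comparison of two candidate adversary sets at a time, and the use of keys along paths that ignore edge directions. Those results, like the characterization for dynamic graphs in [16], decide whether transmission is possible. Stability requires the optimal *exponent* of the failure probability under random erasures.

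**Contributions:** Theorem 1 gives the exact threshold. Its converse rests on a submodularity argument showing that the most damaging outage has at most two phases. Two phases can be necessary (Example 2). The matching observer is described in Section V and analyzed in Section VI. Section VII evaluates the threshold. On symmetric networks, randomization can double the outage exponent of deterministic observers, and on well-connected ones it can make Byzantine nodes no more costly than silent nodes.

## II. System and Attack Model

**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes and no self-loops. We write $\Lambda_U(A)$ for the eigenvalues of $A$ with modulus at least one, and $\Pi_\lambda$ for the spectral projector of $\lambda$. The letter $C$ denotes constants that may change from line to line. They do not depend on time, the initial state, the noise level or the attack.

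**System Model:** The plant and the measurements are
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\tag{1}$$
with $x[0]\in\mathbb R^n$ unknown. Let $\nu[k]$ be the norm of $(w[k],v_1[k],\dots,v_N[k])$. For a known $\sigma\ge0$, we assume that $\Pr(\nu[k]>\sigma u)\le2e^{-u^2}$ for all $k$ and $u\ge0$. The case $\sigma=0$ is the noiseless plant of [1].

**Communication Model:** At each step, link $e$ erases its packet with probability $p_e\in(0,1)$. Erasures are independent across links and steps, and independent of the noise. A receiver knows on which link a packet arrived, but cannot distinguish an erasure from silence. The *weight* of a set $D$ of links is
$$\omega(D)=\sum_{e\in D}\ln(1/p_e).$$

Each node has its own coins, independent of everything else. Its *history* at time $k$ consists of these coins, its measurements up to time $k$, and the packets received before step $k$. An *observer* specifies, as measurable functions of the history, an estimate $\hat x_i[k]$ and a real vector to send on each outgoing link. It may be designed with knowledge of the whole model. It is *deterministic* if it ignores the coins.

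**Adversary Model:** A fixed, unknown set $\mathcal A$ of nodes is compromised, and the remaining nodes are *regular*. The set $\mathcal A$ belongs to a known family $\mathfrak F$. Examples are the sets of size at most $f$, and the $f$-local sets of [1], which contain at most $f$ in-neighbors of each outside node.

Compromised nodes may collude, stay silent, or send arbitrary and different packets to different neighbors. The adversary has unlimited computing power and its own coins. It knows the observer and the entire state, noise and erasure sequences, including their future. It sees each packet addressed to a compromised node as soon as that packet is sent.

**Assumption 1 (Private links).** The adversary sees neither the coins of regular nodes nor the contents of packets between two regular nodes.

For deterministic observers this assumption is vacuous, since the adversary can compute every packet.

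**Objective:** Let $M_r(k,x[0])$ be the supremum of $E\|\hat x_r[k]-x[k]\|^2$ over all $\mathcal A\in\mathfrak F$ with $r\notin\mathcal A$ and all attacks. For $\sigma=0$, an observer is *mean-square stable* if $M_r(k,x[0])\to0$ for every $x[0]$ and every node $r$ that can be regular. We seek the exact condition under which such an observer exists.

## III. Preliminaries

We first illustrate why outgoing links matter.

**Example 1.** Four nodes form a clique with erasure probability $p$. Nodes 1, 2 and 3 measure a scalar state, node 4 does not, and one node may be compromised. Suppose that nodes 1 and 2 disagree. If link $(3,4)$ fails for $k$ steps, which has probability $p^k$, a deterministic node 4 cannot resolve the conflict. Now let node 4 send a random key to node 3. Node 3 can authenticate its measurement with this key and send it through both 1 and 2. The regular one delivers it, and the other cannot forge it. A second link must now fail to keep node 4 uninformed.

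**Definition 1 (Blind set).** A set $T\subseteq\mathcal V$ is *blind to $\lambda$* if some $\xi\ne0$ satisfies $A\xi=\lambda\xi$ and $C_i\xi=0$ for all $i\in T$.

**Definition 2 (Scenario).** A *scenario for $\lambda$* is a tuple $S=(r,F_1,F_2,T)$ such that $F_1,F_2\in\mathfrak F$, the set $T$ is blind to $\lambda$, and $r\in T\subseteq\mathcal V\setminus(F_1\cup F_2)$. We allow $F_1=F_2$.

For any pair $F_1,F_2$, write
$$\mathcal V_1=\mathcal V\setminus F_1,\qquad \mathcal V_2=\mathcal V\setminus F_2,\qquad \mathcal V_0=\mathcal V_1\cap\mathcal V_2 .$$
Let $\partial T$ be the set of links, *in either direction*, between $T$ and $\mathcal V_0\setminus T$.

**Definition 3 (Double cut).** A *double cut* of a scenario is a pair $Z=(Z_1,Z_2)$ with $Z_\alpha\subseteq\mathcal V_\alpha$ and $r\in Z_1\cap T=Z_2\cap T$. For $\alpha\in\{1,2\}$, put
$$D_\alpha(Z)=\{(i,j)\in\mathcal E:\ i\in\mathcal V_\alpha,\ j\in Z_\alpha,\ \text{and } i\notin Z_\alpha\text{ or }(i,j)\in\partial T\},$$
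and $c_\alpha(Z)=\omega(D_\alpha(Z))$.

Informally, node $r$ is deciding between $\mathcal A=F_1$ and $\mathcal A=F_2$. Under hypothesis $\alpha$, it hears from the regular nodes in $Z_\alpha$. The nodes of $Z_\alpha\cap T$ are those it can trust under both hypotheses. This situation persists as long as the links in $D_\alpha(Z)$ fail.

**Definition 4 (Outage exponent).** Set
$$\Gamma(S)=\max_{0\le\theta\le1}\ \min_Z\ \big[\theta c_1(Z)+(1-\theta)c_2(Z)\big],\qquad \Gamma_\lambda=\min_S\Gamma(S).\tag{2}$$
Here $Z$ ranges over the double cuts of $S$, and $S$ over the scenarios for $\lambda$. If there is no scenario, $\Gamma_\lambda=\infty$.

**Lemma 1.** Every scenario has double cuts $Z\supseteq Z'$, nested componentwise, and a number $\tau\in[0,1]$ such that
$$\tau c_\alpha(Z)+(1-\tau)c_\alpha(Z')\le\Gamma(S),\qquad\alpha=1,2.$$

*Proof.* Double cuts are closed under componentwise union and intersection. Each $c_\alpha$ is submodular, since links in $\partial T$ contribute a modular function and the other links contribute a directed cut function. Fix a maximizing $\theta$ in (2). By submodularity, the double cuts that attain the minimum at $\theta$ are closed under intersection.

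Let $\Delta=c_1-c_2$. If $\theta>0$, some minimizer $Z^+$ has $\Delta(Z^+)\ge0$, since otherwise decreasing $\theta$ would increase the minimum. Similarly, if $\theta<1$, some minimizer $Z^-$ has $\Delta(Z^-)\le0$.

If $\theta=1$, take $Z=Z'=Z^+$. If $\theta=0$, take $Z=Z'=Z^-$. Otherwise take $Z'=Z^+\cap Z^-$, choose $Z\in\{Z^+,Z^-\}$ with $\Delta(Z)\Delta(Z')\le0$, and choose $\tau$ with $\tau\Delta(Z)+(1-\tau)\Delta(Z')=0$. The two averages in the statement are then equal, and their $\theta$-combination is $\Gamma(S)$. ∎

## IV. The Erasure Threshold

Our main result is the following.

**Theorem 1.** Consider the model of Section II under Assumption 1.

**(a)** Suppose that
$$|\lambda|^2<e^{\Gamma_\lambda}\quad\text{for every }\lambda\in\Lambda_U(A).\tag{3}$$
Then there are an observer and a constant $\gamma\in(0,1)$ such that, for all $r$, $k$ and $x[0]$,
$$M_r(k,x[0])\le b(x[0],\sigma)\,\gamma^k+C\sigma^2,$$
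where $b(x[0],\sigma)$ is finite. For a fixed model, the packets at step $k$ have $O(k^4)$ bits.

**(b)** Let $\lambda\in\Lambda_U(A)$ and $\Gamma_\lambda<\infty$. There are a node $r$, a vector $d\in\mathbb R^n$ and a constant $c>0$ such that every observer satisfies, for all $k\ge1$,
$$M_r(k,0)+M_r(k,d)\ge c\,\big(|\lambda|^2e^{-\Gamma_\lambda}\big)^k .$$

In particular, for $\sigma=0$, a mean-square stable observer exists **if and only if** (3) holds.

We prove (b) here and (a) in Section VI. The use of duplicated nodes follows the method of [17].

*Proof of (b).* Take a scenario attaining $\Gamma_\lambda$, and take $Z,Z',\tau$ from Lemma 1. Fix $k$. Put $Z[s]=Z$ for $s<\lfloor\tau k\rfloor$ and $Z[s]=Z'$ afterwards. Let $\Omega_\alpha$ be the event that all links of $D_\alpha(Z[s])$ are erased at step $s$, for every $s<k$. Then
$$\Pr(\Omega_\alpha)\ge e^{-\omega(\mathcal E)}e^{-k\Gamma_\lambda}.\tag{4}$$

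Let $\xi$ witness that $T$ is blind, with $\xi$ real if $\lambda$ is real, and put $d=\operatorname{Re}\xi$. Then $C_iA^sd=0$ for $i\in T$. Also $\|A^kd\|\ge|\lambda|^k/C$, because $\Pi_\lambda d$ is a nonzero multiple of $\xi$. Let $x^1,x^2$ be the trajectories that start at $0,d$ and have the same noise. Nodes of $T$ obtain the same measurements from both.

*A virtual network.* At step $s$, the virtual network contains an $\alpha$-copy of each node in $Z_\alpha[s]$, for $\alpha=1,2$. The two copies of a node in $T$ are identified. Each virtual node runs the given observer with its own coins, and $\alpha$-copies measure $x^\alpha$.

For each link $(i,j)\notin\partial T$ with $i,j\in Z_\alpha[s]$, the $\alpha$-copies of $i$ and $j$ are joined by an independent erasure link with probability $p_{ij}$. Links within $T$ are included once. All other incoming links deliver nothing.

This is well defined. A neighbor of $T$ in $\mathcal V_0\setminus T$ has no virtual link to $T$, and a neighbor outside $\mathcal V_0$ has at most one copy. So no incoming link of a virtual node has two senders. Moreover, $Z[s]$ is nonincreasing, so no virtual node is ever added.

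*Two executions.* In execution $\alpha$, the trajectory is $x^\alpha$ and $\mathcal A=F_\alpha$. Write $\bar\alpha=3-\alpha$. The adversary simulates the $\bar\alpha$-copies of $Z_{\bar\alpha}[s]\setminus T$, drawing their coins and the erasures between them itself.

Consider a virtual link between a simulated and an unsimulated node. It joins $T$ to some $j\in\mathcal V_{\bar\alpha}\setminus T$ and is not in $\partial T$. Hence $j\in F_\alpha$. The adversary realizes this virtual link by the corresponding physical link, subject to that link's erasures. It sends nothing else.

Every link from a regular node into $Z_\alpha[s]$ is either a virtual link or a member of $D_\alpha(Z[s])$. Conditioning on $\Omega_\alpha$ silences the latter and leaves the law of all other erasures unchanged. By induction on $s$, given $\Omega_\alpha$, the real nodes in $Z_\alpha[s]$ and the simulated nodes jointly evolve as the virtual network.

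Thus the joint law of the noise and $\hat x_r[k]$ in execution 1 given $\Omega_1$ equals that in execution 2 given $\Omega_2$. Every vector $\hat x$ satisfies
$$\|\hat x-x^1[k]\|^2+\|\hat x-x^2[k]\|^2\ge\tfrac12\|A^kd\|^2.$$
Together with (4), this proves (b). ∎

**Remark 1.** The attack only runs copies of the observer, and it needs no knowledge of erasures between regular nodes. Hiding those erasures from the adversary therefore does not improve the threshold.

**Remark 2.** The attack depends on the horizon $k$. The adversary can draw $k$ with probability proportional to $k^{-2}$. Hence, if $|\lambda|^2>e^{\Gamma_\lambda}$, one fixed strategy makes the mean-square error unbounded.

## V. An Observer That Attains the Threshold

Assume (3) and fix $\lambda\in\Lambda_U(A)$. We describe how node $r$ estimates $z[k]=\Pi_\lambda x[k]$. Choose $\eta$ with $2\ln|\lambda|<\eta<\Gamma_\lambda$. Then choose an integer $L>2N$ such that
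$$B:=(L+1)\eta\le(L-2N)\Gamma_\lambda.\tag{5}$$

### A. Exchanging sealed records

An *exchange* has $L$ rounds. Node $i$ starts with an input $m_i$, a vector of fixed length over a field $\mathbb F$ with $Q$ elements. During a round, a sender repeats one packet on each outgoing link. The receiver keeps the first packet of the correct length that arrives on that link.

The *time-expanded graph* has vertices $(i,s)$ for $i\in\mathcal V$ and $0\le s\le L$. Each link $(i,j)$ gives arcs $(i,s)\to(j,s+1)$ of weight $\ln(1/p_{ij})$. Such an arc is *dead* if the link is erased throughout round $s$. There are also *memory arcs* $(i,s)\to(i,s+1)$, which have infinite weight and are never dead. A vertex $(i,s)$ is *over* a set of nodes if $i$ belongs to that set.

A *route* is a path in this graph that starts in layer $L$, repeats no vertex, and may traverse arcs in either direction. An *extension* of a route is a route obtained by appending one vertex.

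Every route $q$ with at least one arc has an independent uniform key
$$K_q=(P_q,g_q,h_q),\qquad g_q,h_q\in\mathbb F.$$
The pad $P_q$ is as long as the keys of all extensions of $q$ together. This defines the key lengths, starting from the longest routes. The tail of the last arc of $q$ draws $K_q$ and sends it over that arc. The tail *holds* the key, and the head holds it if the packet arrives.

Each vertex $a=(i,s)$ acts as follows.

1. It forms its *record* $R_a$. This consists of $m_i$ and one entry for each incoming arc: the bulletin received on that arc, or a blank.
2. For each route $q$ that ends at $a$ and whose key it holds, it lists in $Y_q$ the keys of the extensions of $q$, writing zeros for those it does not hold. It computes the *seal*
$$u_q=Y_q+P_q,\qquad t_q=h_q+\Phi_{g_q}(R_a,u_q),\tag{6}$$
where $\Phi_g(\phi_1,\phi_2,\dots)=\sum_{j\ge1}\phi_jg^j$.
3. Its *bulletin* consists of its record and its seals. On each outgoing arc, it sends the bulletin and the keys drawn for that arc.

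Equation (6) is a one-time pad followed by a Wegman–Carter authentication tag [18]. Blanks and absent seals are encoded by zeros and a flag, so every object is a vector over $\mathbb F$ in a fixed format. Its length depends only on $\mathcal G$, $L$ and the input lengths.

The final record $R_{(r,L)}$ contains nested *claimed* bulletins, some of which may be fabricated. A claimed seal $(u,t)$ for $q$, attached to a record $R$, is *valid* if $t=h_q+\Phi_{g_q}(R,u)$.

### B. Comparing two hypotheses

After an exchange, node $r$ compares each ordered pair $F_1,F_2\in\mathfrak F$ with $r\notin F_1\cup F_2$. It grows a set $W$ of *opened* vertices over $\mathcal V_0$. For each $a\in W$ it stores a route $q(a)$ from $(r,L)$ to $a$ within $W$, a record of $a$, and the keys held by $a$ for the extensions of $q(a)$. Initially $W=\{(r,L)\}$, with the trivial route and $r$'s own data.

A claimed bulletin of a vertex over $\mathcal V_\alpha$ is *$\alpha$-admissible* if it is an entry of a stored record, or an entry of the record of an $\alpha$-admissible bulletin.

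Node $r$ applies the following steps in a fixed order for as long as possible. In both, $a\in W$, the vertex $a'\notin W$ is over $\mathcal V_0$, and $q$ is $q(a)$ extended by $a'$.

- **Backward step.** Suppose $a'\to a$ is an arc and the stored record of $a$ contains a bulletin of $a'$. Open $a'$ using that bulletin.
- **Forward step.** Suppose $a\to a'$ is an arc and, for some $\alpha$, an $\alpha$-admissible bulletin of $a'$ has a nonblank entry for this arc. If that bulletin has a valid seal for $q$, open $a'$ using it. Otherwise *reject* $F_\alpha$ and stop.

To open $a'$, node $r$ stores $q$, the record in the bulletin, and the key list $u_q-P_q$.

Suppose that no further step applies and nothing has been rejected. Let $U_\alpha$ consist of $W$ and all vertices that have an $\alpha$-admissible bulletin. Let $\mathcal D_\alpha$ consist of the arcs with tail over $\mathcal V_\alpha$ and head in $U_\alpha$ for which

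- the tail is not in $U_\alpha$, or
- both ends are over $\mathcal V_0$ and exactly one is in $W$.

Reject each $F_\alpha$ for which $\omega(\mathcal D_\alpha)\ge B$. If neither set is rejected, the comparison is a *tie*. It then returns the pairs $(i,m_i)$ read from the stored records of the opened vertices $(i,0)$.

### C. Forming the estimate

For $0\le s\le k$, let $\ell=\lfloor(k-s-n)/(L+1)\rfloor$. If $\ell\ge1$, the network runs an exchange labeled $(s,k)$ during steps $k-L\ell,\dots,k-1$, with $\ell$ steps per round. Different exchanges use independent keys, and their packets are concatenated.

Put $\delta_k=2^{-k^2}$ and $Q=2^{2k^2+1}$. Label the elements of $\mathbb F$ by the multiples of $\delta_k$ in $[-2^{k^2},2^{k^2})$. The input $m_i$ is $(y_i[s],\dots,y_i[s+n-1])$ rounded to this grid. These measurements are available, since the exchange starts no earlier than step $s+n+\ell$.

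A set $F\in\mathfrak F$ with $r\notin F$ *survives* if no comparison $(F,F')$ rejects it. Let $\mathcal I(F)$ collect the pairs returned by all tied comparisons $(F,F')$. Let $O_i$ be the $n$-step observability matrix of $(A,C_i)$. Node $r$ chooses a surviving $F$ and a vector $\tilde x$ that minimize
$$\sum_{(i,m)\in\mathcal I(F)}\|m-O_i\tilde x\|^2,\tag{7}$$
with a fixed rule for multiple minimizers. It sets $\tilde z_s=\Pi_\lambda\tilde x$. If there is no exchange or no survivor, it sets $\tilde z_s=0$.

At time $k$, node $r$ thus has estimates $\tilde z_0,\dots,\tilde z_k$ of the past states. As in anytime decoding [19], the older ones are more reliable. Let $\operatorname{clip}_\rho$ be the projection onto the ball of radius $\rho$ about the origin, and let $\epsilon_j=\sigma(j+1)+\delta_k$. Node $r$ computes
$$\zeta_0=\operatorname{clip}_{k+C_*\epsilon_k}(\tilde z_0),\qquad \zeta_s=A\zeta_{s-1}+\operatorname{clip}_{(2\|A\|+3)C_*\epsilon_{k-s}}(\tilde z_s-A\zeta_{s-1}),\tag{8}$$
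where $C_*$ is the constant of Lemma 4 below. Finally, $\hat x_r[k]$ is the real part of the sum of the vectors $\zeta_k$ over $\lambda\in\Lambda_U(A)$.

**Remark 3.** An exchange that is active at step $t$ has $s,\ell\le t$, and hence $k=O(t)$. There are $O(t^2)$ such exchanges, each using $O(t^2)$ bits per packet. This gives the packet length in Theorem 1(a). The hidden constant can be exponential in the size of the time-expanded graph.

## VI. Analysis of the Observer

Fix a regular node $r$. Call a route *clean* if all its vertices belong to regular nodes. A *forgery* occurs if a claimed bulletin of a vertex $a$ in $R_{(r,L)}$ has a record $R$ and a valid seal $(u,t)$ for a clean route $q$, although $a$ did not produce a seal for $q$ with $(R_a,u_q)=(R,u)$.

**Lemma 2.** In any exchange, a forgery has probability at most $C/Q$.

*Proof.* Condition on all randomness except the keys of the clean routes of this exchange. The erasures then determine which clean routes are sealed. For a clean route that is not sealed, define $(u_q,t_q)=(P_q,h_q)$. Let $\Sigma$ be the collection of pairs $(u_q,t_q)$ over all clean routes.

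Every extension of an unclean route is unclean. So a seal for an unclean route is computed from a record and unclean keys alone. In this exchange, the adversary receives only bulletins and unclean keys. By induction over time, all bulletins and all adversarial packets are therefore functions of $\Sigma$. These functions do not involve the coordinates of unsealed routes.

The clean keys can be recovered from $\Sigma$ and $g=(g_q)_{q\text{ clean}}$. This is immediate for unsealed routes. For sealed routes, (6) gives $h_q$ because $R_a$ is a function of $\Sigma$. It gives $P_q$ by induction from the longest routes: each entry of $Y_q$ is zero, a clean key of a longer route, or an unclean key determined by $\Sigma$.

The map from the clean keys to $(\Sigma,g)$ is thus an injection between finite sets of equal size. Hence $(\Sigma,g)$ is uniformly distributed.

Consider a claimed triple $(R,u,t)$ for a clean route $q$. If $q$ was sealed and $(R,u)\neq(R_a,u_q)$, validity requires
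$$t-t_q=\Phi_{g_q}(R-R_a,\,u-u_q).$$
Given $\Sigma$, this is a nonconstant polynomial equation of bounded degree in the uniform variable $g_q$. It holds with probability at most $C/Q$. If $q$ was not sealed, then $h_q$ is uniform and independent of $(R,u,t,g_q)$, so validity has probability $1/Q$. A union bound over the boundedly many claimed seals completes the proof. ∎

The next lemma connects the comparisons to the exponent (2).

**Lemma 3.** Suppose there is no forgery and the dead arcs have total weight less than $B$. Consider a comparison of $F_1,F_2$ with $\mathcal A\in\{F_1,F_2\}$. Then:

1. all stored records are genuine, and $\mathcal A$ is not rejected;
2. if the comparison is a tie, the set $T=\{i:(i,0)\in W\}$ is not blind to $\lambda$.

*Proof.* (1) Let $\mathcal A=F_\alpha$. We show by induction that all stored data are genuine. While this holds, every $\alpha$-admissible bulletin is genuine, since a regular vertex correctly records what a regular sender transmits. Every route used is clean, since it lies over $\mathcal V_0$.

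In a backward step, the bulletin of $a'$ is genuine. The vertex $a'$ drew $K_q$ and so sealed $q$. The vertex $a$ received $K_q$ with the bulletin, so $r$ knows this key and decrypts correctly.

In a forward step, $a$ drew $K_q$, so again $r$ knows it. As there is no forgery, a valid seal certifies both the record and $u_q$. If the bulletin is $\alpha$-admissible, then it is genuine, $a'$ did receive $K_q$, and its seal is valid. So no forward step rejects $\mathcal A$.

It remains to show that every arc of $\mathcal D_\alpha$ is dead. Let $a\to a'$ be an arc that is not dead, with $a$ over $\mathcal V_\alpha$ and $a'\in U_\alpha$. The true record of $a'$ contains the bulletin of $a$. That record is stored or belongs to an $\alpha$-admissible bulletin, so $a\in U_\alpha$. If both ends were over $\mathcal V_0$ and exactly one were opened, a backward or forward step would still apply. Thus the arc is not in $\mathcal D_\alpha$. It follows that $\omega(\mathcal D_\alpha)<B$.

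(2) In a tie, neither $\mathcal D_1$ nor $\mathcal D_2$ contains a memory arc. For $\alpha=1,2$, put $Z_\alpha[s]=\{i:(i,s)\in U_\alpha\}$. The absence of memory arcs has two consequences:

- $Z_\alpha[s]$ is nonincreasing in $s$;
- for $i\in Z_\alpha[s]\cap\mathcal V_0$, we have $(i,s)\in W$ if and only if $(i,0)\in W$.

Since $(r,L)\in W\subseteq U_1\cap U_2$, we obtain, for every $s$,
$$r\in Z_1[s]\cap T=\{i:(i,s)\in W\}=Z_2[s]\cap T.$$

Suppose that $T$ is blind. Then $S=(r,F_1,F_2,T)$ is a scenario and every $Z[s]$ is a double cut. By monotonicity, $Z[s]=Z[s+1]$ in at least $L-2N$ rounds. In each such round, the arcs of $\mathcal D_\alpha$ correspond exactly to the links of $D_\alpha(Z[s])$. With $\theta$ attaining $\Gamma(S)$, (2) and (5) give
$$\theta\,\omega(\mathcal D_1)+(1-\theta)\,\omega(\mathcal D_2)\ge(L-2N)\Gamma(S)\ge B.$$
So one of the two sets is rejected, a contradiction. ∎

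**Lemma 4.** There are a constant $C_*$, depending only on $A$, the $C_i$ and $\mathfrak F$, and an integer $k_0=k_0(x[0],\sigma)$ with the following property. For $k\ge k_0$ and $0\le s\le k$, with probability at least $1-Ce^{-\eta(k-s)}$,
$$\|\tilde z_s-z[s]\|\le C_*\epsilon_{k-s}\quad\text{and}\quad\|\Pi_\lambda w[s]\|\le C_*\epsilon_{k-s}.\tag{9}$$

*Proof.* If $\ell<1$, then $k-s$ is bounded and the claim holds after enlarging $C$. Otherwise we exclude four events.

- The dead arcs have weight at least $B$. A fixed set of arcs with this weight is dead with probability at most $e^{-\ell B}$. So this event has probability at most $2^{|\mathcal E|L}e^{-\ell B}$.
- A forgery occurs. This has probability at most $C/Q$.
- Some $t\in[s,s+n-1]$ has $\nu[t]>\sigma(k-s+1)$. This has probability at most $2ne^{-(k-s+1)^2}$.
- Some $t\le k$ has $\nu[t]>\sigma k$. This has probability at most $2(k+1)e^{-k^2}$.

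Each bound is at most $Ce^{-\eta(k-s)}$. For the first, use $\ell B\ge\eta(k-s-n-L)$.

Outside these events, all measurements up to time $k$ have norm at most $C^k(\|x[0]\|+\sigma k)$. For $k\ge k_0$ they lie within the range of the grid. Hence every genuine input satisfies $\|m_i-O_ix[s]\|\le C\epsilon_{k-s}$, and the second inequality in (9) holds.

By Lemma 3, $\mathcal A$ survives and $\mathcal I(\mathcal A)$ contains only genuine inputs. The minimum of (7) is therefore at most $C\epsilon_{k-s}^2$. For the chosen $F$, the comparison $(F,\mathcal A)$ rejects neither set, so it is a tie. By Lemma 3 again, $\mathcal I(F)$ contains the genuine inputs of a set $T$ that is not blind. Consequently
$$\|O_i(\tilde x-x[s])\|\le C\epsilon_{k-s}\qquad\text{for all }i\in T.$$

The subspace $\bigcap_{i\in T}\ker O_i$ of $\mathbb C^n$ is $A$-invariant and contains no eigenvector for $\lambda$. Thus $\Pi_\lambda$ vanishes on it, and $\|\Pi_\lambda\xi\|\le C\sum_{i\in T}\|O_i\xi\|$ for every $\xi$. There are finitely many sets $T$, so (9) follows. ∎

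*Proof of Theorem 1(a).* Enlarge $k_0$ so that $k_0\ge\|z[0]\|$, and let $k\ge k_0$. Call $s$ *good* if (9) holds. Let $J$ be the largest $j\le k$ for which $k-j$ is not good, with $J=0$ if there is none. By Lemma 4, $\Pr(J=j)\le Ce^{-\eta j}$.

If $0$ is good, then $\zeta_0=\tilde z_0$. If $s-1$ and $s$ are good, then $\epsilon_{j+1}\le2\epsilon_j$ gives
$$\|\tilde z_s-A\tilde z_{s-1}\|\le(2\|A\|+3)C_*\epsilon_{k-s}.$$
So no clipping occurs in (8) for $s<k-J$, and $\zeta_s=\tilde z_s$ for these $s$.

Each later step multiplies the error by $A$ and adds a vector in the range of $\Pi_\lambda$ of norm at most $C(\epsilon_J+\nu[s-1])$. In all cases $\|\zeta_0-z[0]\|\le2k+C_*\epsilon_k$. Since $\|A^j\Pi_\lambda\|\le C(j+1)^n|\lambda|^j$, on the event $J=j$ we have
$$\|\zeta_k-z[k]\|\le C(j+1)^{n+1}|\lambda|^j\Big(\epsilon_j+\sum_{s=\max\{0,k-j-1\}}^{k-1}\nu[s]+\mathbf 1_{\{j=k\}}\Big).$$

Choose $\mu\in(0,1)$ with $|\lambda|^2e^{-\mu\eta}<1$. Hölder's inequality and the tail bound on $\nu$ give $E[\mathbf 1_{\{J=j\}}\nu[s]^2]\le C\sigma^2e^{-\mu\eta j}$. Therefore
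$$E\|\zeta_k-z[k]\|^2\le C(\sigma^2+\delta_k^2)\sum_{j\ge0}(j+1)^{2n+4}\big(|\lambda|^2e^{-\mu\eta}\big)^j+C(k+1)^{2n+2}\big(|\lambda|^2e^{-\eta}\big)^k .$$
The series converges and the last term decays geometrically. The bound is uniform over attacks.

The stable part of $x[k]$ is estimated by zero. Its second moment is at most a geometrically decaying term plus $C\sigma^2$. For the finitely many $k<k_0$, the estimate is bounded by (8) regardless of the attack, and these terms are absorbed in $b(x[0],\sigma)$. Summing over the eigenvalues completes the proof. ∎

## VII. What Randomization Gains

Throughout this section $\sigma=0$ and $\lambda\in\Lambda_U(A)$. Let $\Gamma^{\rm det}_\lambda$ be the minimum, over scenarios, of the weight of the links from $\mathcal V_0\setminus T$ into $T$. Let $\Gamma^{\rm sil}_\lambda$ be the same minimum restricted to $F_1=F_2$. The latter is the cost of isolating a blind set when the compromised nodes merely stay silent.

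**Proposition 1.** We have $\Gamma_\lambda^{\rm det}\le\Gamma_\lambda\le\Gamma_\lambda^{\rm sil}$. A deterministic observer can be mean-square stable only if $|\lambda|^2<e^{\Gamma_\lambda^{\rm det}}$.

*Proof.* For a double cut $Z$, the set $T'=Z_1\cap T$ is blind and contains $r$. Both $D_1(Z)$ and $D_2(Z)$ contain all links from $\mathcal V_0\setminus T'$ into $T'$. This gives the first inequality. For the second, take $F_1=F_2$ and $Z=(T,T)$.

The last claim adapts [2, Theorem 1]. Take a scenario attaining $\Gamma^{\rm det}_\lambda$. Run two executions on the same erasures, with initial states $0,d$ as in Section IV and compromised sets $F_1,F_2$. A node compromised in just one execution sends there what it sends in the other. Nodes compromised in both stay silent. The adversary can compute these packets because the observer is deterministic.

With probability $e^{-k\Gamma^{\rm det}_\lambda}$, all links from $\mathcal V_0\setminus T$ into $T$ fail for $k$ steps. The histories in $T$ then coincide, and we conclude as in Theorem 1(b). ∎

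Call the network *symmetric* if its links come in opposite pairs with equal erasure probabilities. The two directions still fail independently.

**Corollary 1.** In a symmetric network,
$$\Gamma_\lambda\le\min\{\Gamma^{\rm sil}_\lambda,\ 2\Gamma^{\rm det}_\lambda\}.$$
Equality holds if only one node $o$ has measurements, $\{o\}$ is not blind to $\lambda$, and $o$ cannot be compromised.

*Proof.* The double cut $(\mathcal V_1,\mathcal V_2)$ has $D_1=D_2=\partial T$. With Proposition 1, this gives the inequality.

For equality, we bound $c_1(Z)$ for every scenario and double cut, which suffices by taking $\theta=1$. If $o\notin Z_1$, then $Z_1$ is blind and $c_1(Z)\ge\Gamma^{\rm sil}_\lambda$. Otherwise put
$$T'=Z_1\cap T,\qquad X=(Z_1\cap\mathcal V_0)\setminus T,$$
so that $o\in X$. The set $D_1(Z)$ contains all links within $\mathcal V_0$ that enter $T'$, and all that enter $X$. By symmetry, the latter weigh as much as those entering the blind set $\mathcal V_0\setminus X$. Hence $c_1(Z)\ge2\Gamma^{\rm det}_\lambda$. ∎

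**Corollary 2.** Let the network be symmetric and $\kappa$-vertex-connected, with $\kappa\ge2f+1$ and common erasure probability $p$. Let $\mathfrak F$ consist of the sets of size at most $f$, and suppose that no set of $N-2f$ nodes is blind to $\lambda$. Then
$$\Gamma_\lambda\ge\min\{\kappa-f,\ 2(\kappa-2f)\}\ln(1/p).$$
If some node of degree $\kappa$ is blind to $\lambda$, equality holds and $\Gamma_\lambda^{\rm det}=(\kappa-2f)\ln(1/p)$.

*Proof.* In every scenario $T\ne\mathcal V_0$, because $\mathcal V_0$ is not blind. The graph induced on $\mathcal V_0$ is $(\kappa-2f)$-connected. So at least $\kappa-2f$ of its links enter each nonempty proper subset, and $\Gamma^{\rm det}_\lambda\ge(\kappa-2f)\ln(1/p)$.

Define $T'$ and $X$ as above. If $X\ne\emptyset$, then $D_1(Z)$ has at least $\kappa-2f$ links entering each of the disjoint sets $T'$ and $X$. If $X=\emptyset$, then $Z_1$ is a nonempty proper subset of $\mathcal V_1$, and $D_1(Z)$ has at least $\kappa-f$ links. This proves the lower bound.

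For the upper bounds, let $T$ consist of the blind node of degree $\kappa$. Choose $F_1,F_2$ of size $f$ among its neighbors, first equal and then disjoint, and apply Corollary 1. ∎

**Remark 4.** In the equality case of Corollary 2, $\Gamma_\lambda=\Gamma^{\rm sil}_\lambda$ as soon as $\kappa\ge3f$. Lying then costs the network no more than silence.

For a numerical comparison, take $\lambda=2$ and $f=3$, the values illustrated in [1]. Let ten sensors of a scalar plant and one node without measurements form a clique.

| Observer | Condition | Largest $p$ (approx.) |
|---|---|---|
| Local filtering [1], sufficient | $4(1-(1-p)^7)<1$ | 0.040 |
| Any deterministic observer, necessary | $4p^4<1$ | 0.707 |
| Any observer, necessary and sufficient | $4p^7<1$ | 0.820 |

**Remark 5.** Suppose that $\mathfrak F$ consists of the $f$-local sets, that $p_e=p$, and that the graph is strongly $(mf+1)$-robust as in [1], with $m\ge2$. Every nonempty blind set then has a node with at least $mf+1$ in-neighbors outside the set. In a scenario, at most $2f$ of them lie in $F_1\cup F_2$. By Proposition 1, (3) holds if $|\lambda|^2p^{(m-2)f+1}<1$ for every $\lambda\in\Lambda_U(A)$. The condition in [1] requires $m\ge3$, and its effective drop probability is at least $p^{(m-3)f+1}$.

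Finally, we show that the threshold need not be the failure probability of any single set of links.

**Example 2.** Nodes 1, 2, 3 measure a scalar state, and at most one of them is compromised. Nodes 4 and 5 have no measurements and are always regular. The links $(1,4),(2,4),(4,5),(5,2),(4,3)$ have erasure probability $p^2$. The links $(3,5),(3,1)$ have erasure probability $p$. We measure weights in units of $\ln(1/p)$.

If node 1 or node 2 lies in $\mathcal V_0$, every nonempty blind set has incoming weight at least 2 within $\mathcal V_0$, so $\Gamma(S)\ge2$. It remains to treat $F_1=\{1\}$ and $F_2=\{2\}$.

- If $T=\{5\}$, both costs are at least 3.
- If $T=\{4\}$, then $D_1$ meets the cycle $4\to5\to2\to4$, so $c_1\ge2$.
- If $T=\{4,5\}$, the smallest cost pairs $(c_1,c_2)$ are $(1,2)$ when $Z_1\cap T=\{4,5\}$, and $(2,1)$ when $Z_1\cap T=\{4\}$. They are attained by $(\{2,4,5\},\{1,4,5\})$ and $(\{2,4\},\{1,4\})$. When $Z_1\cap T=\{5\}$, both costs are at least 3.

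The minimum is attained at $r=4$ and $T=\{4,5\}$, and equals $\max_\theta\min\{2-\theta,1+\theta\}=3/2$. Mean-square stability is thus achievable if and only if
$$\lambda^2p^{3/2}<1,$$
although every set of links fails with a probability that is an integer power of $p$. The worst outage changes its cut halfway through.

## VIII. Conclusion

For independent erasures and private links without shared keys, we found the exact condition for mean-square stable estimation of a noiseless LTI system by a network with Byzantine nodes. The same condition gives bounded mean-square error under sub-Gaussian noise. It can be strictly weaker than what any deterministic observer requires. Two questions remain open: whether the threshold can be attained with computation polynomial in the network size, and how it changes when the adversary overhears some of the links between regular nodes.
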